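# The exact efficiency limit for bandwidth selection on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marron (1985) showed that a modified likelihood cross-validation chooses an asymptotically efficient bandwidth for relative square error on an interval, provided that the largest admitted bandwidth $H$ is a negative power of $n$. This paper determines how far that result can be improved. The setting is a Hölder class of densities bounded below on the interval, with the Epanechnikov, biweight or a higher symmetric beta kernel, and with $H\to0$ no faster than a small power of $n$.

The minimax relative excess of mean integrated square error, over all possibly randomized selectors, is shown to be asymptotic to $\tau+\sqrt{\tau+\tau^2}$, where $\tau$ is explicit and of order $H\log n$. If $H\log n\to0$, Marron's selector attains this bound, including the constant. Otherwise no selector is uniformly efficient, and Marron's fails at a single density which is constant on the interval.

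*AMS Subject Classification:* Primary 62G07, Secondary 62G20, 62C20.

*Keywords:* Kernel density estimator, bandwidth, cross-validation, endpoint effect, minimax lower bound.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$. Write $K_h=h^{-1}K(\cdot/h)$, let $\hat f_h(x)=n^{-1}\sum_iK_h(x-X_i)$, and let $\hat f_{h,j}$ be the same estimator computed without $X_j$. For an interval $I=[a,b]$ on which $f$ is positive, put

$$
w=1_I/f,\qquad \|g\|^2=\int g^2w,\qquad \mathrm{MISE}(h)=E\|\hat f_h-f\|^2 . \tag{1.1}
$$

Marron (1984, 1985), using suggestions of Ruppert and Bloomfield, proposed the bandwidth $\hat h_{cv}$ which maximizes

$$
\hat L(h)=\exp\Big(-n\int_I\hat f_h\Big)\prod_{X_j\in I}\hat f_{h,j}(X_j). \tag{1.2}
$$

His theorem states that, for Hölder continuous $f$ and a random $T$ not depending on $h$,

$$
\sup_h\left|\frac{-2\log\hat L(h)-T}{n\,\mathrm{MISE}(h)}-1\right|\to0\quad\text{in probability}, \tag{1.3}
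$$

where $h$ ranges over $[n^{-1+\delta},n^{-\delta}]$. He singled out this shrinking range as a weakness of the theorem. The questions studied here are how far its upper end can be raised, and how closely any selector can approach the smallest MISE in a given range.

Earlier work suggests that the upper end should not matter. For unweighted error on the whole line, Stone (1984) proved least squares cross-validation efficient without such a restriction. Lerasle, Magalhães and Reynaud-Bouret (2016) and Lacour, Massart and Rivoirard (2017) give oracle inequalities for finite sets of bandwidths, with remainders containing powers of the logarithm of the size of the set. These are upper bounds, and do not show that a logarithm is needed for bandwidths.

Two kinds of lower bound are known. Hall and Marron (1987, 1991) and Fan and Marron (1992) bound the accuracy with which the optimal bandwidth of a smooth density can be estimated, in a setting where efficiency is always attainable. Juditsky, Rigollet and Tsybakov (2008) and Bellec (2017) show that selection from a finite dictionary has a cost which grows with the logarithm of its size. Their dictionaries are built at will from orthogonal functions, whereas the estimators $\hat f_h$ are prescribed and form a single curve.

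It will be seen that, once the error is confined to an interval, this curve can contain polynomially many almost orthogonal bias functions. Their number can be found accurately enough to give the exact minimax efficiency.

Section 2 describes this effect and a selector which takes account of it. The theorems are in Section 3 and remarks are in Section 4. Sections 5 and 6 contain the proofs.

## 2. An endpoint effect and a further modification of cross-validation

Throughout, $r\ge2$ is an integer and $K$ is the probability density proportional to $(1-u^2)_+^{r-1}$. The case $r=2$ is the Epanechnikov kernel. The distributional derivative $\mu=K^{(r)}$ is a finite signed measure. It has atoms at $\pm1$ and a polynomial density between them. Let $\mu_0>0$ be its mass at $-1$. For any $C^r$ function $U$, integration by parts gives

$$
K_h*U^{(r)}(x)=h^{-r}\int U(x-hu)\,\mu(du). \tag{2.1}
$$

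With $\gamma$ the Hölder exponent of $f$, and $H$ the largest admitted bandwidth, define

$$
\begin{gathered}
\lambda=\log n,\qquad s=r+\gamma,\qquad A=(b-a)\int K^2,\qquad D=A/H,\\
N=(nH^{2\gamma+2})^{1/(2s)},\qquad t^2=2\log N,\qquad
\tau=\frac{t^2}{D}=\frac{H\log(nH^{2\gamma+2})}{sA}.
\end{gathered}\tag{2.2}
$$

The following heuristic explains these quantities. Suppose that $f$ is constant near $I$, except for a rapid ripple $U^{(r)}$ just to the right of $b$. By (2.1), the bias at $x\in I$ is about $\mu_0h^{-r}U(x+h)$. Changing $h$ therefore slides a faint copy of the ripple across the end of $I$. An irregular ripple with $N$ oscillations in a length $H$ has about $N$ almost orthogonal translates.

The Hölder condition allows $n$ times the integrated squared bias to be of order $nH^{2\gamma+1}N^{-2s}$. For the $N$ in (2.2), this matches the variance term $D$. Now add a small multiple of one translate to $f$ inside $I$. This makes one bandwidth better than the rest. If the addition has norm below $tn^{-1/2}$, the data cannot tell which bandwidth that is.

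When $\tau$ does not tend to zero, the following selector will be used. Cut the range of bandwidths into $O(\lambda/\omega)$ closed intervals, called *blocks*, whose endpoints have ratio at most $1+\omega$, where $\omega=\lambda^{-20}$. Fix $0<\varepsilon<1/2$ and split the sample into parts of sizes $n_1=\lfloor\varepsilon n\rfloor$, $k=n-2n_1$ and $n_1$. For a part of size $n_1$, compute $\hat L$ from that part alone and put

$$
\Lambda(h)=-2(n/n_1)\log\hat L(h)-(n/n_1-1)A/h .
$$

Also put

$$
\eta=\Big(\frac{\tau}{1+\tau}\Big)^{1/2},\qquad \kappa=\frac{\eta^3}{2(1+\eta)} .
$$

*Step 1.* From the first part, compute the kernel estimates $\phi_h$ and a minimizer $\tilde h$ of $\Lambda$. With $f_{\min}$ a lower bound for $f$ on $I$, set

$$
q=\frac{1_I}{\max(\phi_{\tilde h},f_{\min}/2)},\qquad
\mathcal C=\Big\{h: n\int_I(\phi_h-\phi_{\tilde h})^2\le\lambda^3\Big\}.
$$

*Step 2.* In each block which meets $\mathcal C$, choose from left to right a maximal set $h_1,\dots,h_J\in\mathcal C$ whose estimates $\phi_j=\phi_{h_j}$ are at mutual $L^2(I)$ distances at least $n^{-1/2}$. Let $X'_1,\dots,X'_k$ be the second part. Starting from $\pi_{1j}=1/J$, define probability vectors $\pi_i$ by

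$$
\begin{gathered}
\bar\phi_i=\sum_j\pi_{ij}\phi_j,\qquad \chi_{ij}=\phi_j-\bar\phi_i,\qquad \pi_{i+1,j}\propto\pi_{ij}e^{G_{ij}},\\
G_{ij}=\eta\Big[(q\chi_{ij})(X_i')-\int q\chi_{ij}\bar\phi_i\Big]-\Big(\frac\eta2+\kappa\Big)\int q\chi_{ij}^2 .
\end{gathered}
$$

Draw the *winner* of the block by taking $h_j$ with probability $k^{-1}\sum_{i\le k}\pi_{ij}$.

*Step 3.* Among $\tilde h$ and the winners, let $\hat h_\varepsilon$ minimize the function $\Lambda$ computed from the third part.

Step 2 uses the progressive averaging of Yang (2000) and Catoni (2004), with a variance correction of the general kind studied by Audibert (2009). The particular values of $\eta$ and $\kappa$ give the exact constant.

## 3. Asymptotic efficiency theorems

Fix $0<\gamma\le1$ and $M,f_{\min}>0$. Let $\mathcal F$ be the class of densities satisfying

$$
|f(x)-f(y)|\le M|x-y|^\gamma\ \text{ for all }x,y,\qquad f\ge f_{\min}\ \text{ on }I. \tag{3.1}
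$$

To exclude degenerate classes, assume:

(3.2) Some $f_0\in\mathcal F$ has Hölder constant less than $M$ and equals a constant $c_0>f_{\min}$ on a neighborhood of $I$.

The bandwidth ranges over

$$
\mathcal H=[n^{-1+\delta},H],\qquad 0<\delta<\tfrac12,\qquad n^{-\delta_0}\le H=H_n\to0,\qquad \delta_0=\frac{\gamma^2}{10s}. \tag{3.3}
$$

For $\delta\le\delta_0$ this includes Marron's range. A *selector* is any $\mathcal H$-valued statistic, possibly randomized, and $\hat h_{cv}$ is any maximizer of $\hat L$ over $\mathcal H$. The worst relative excess of a selector is

$$
\mathcal E(\hat h)=\sup_{f\in\mathcal F}E_f\left[\frac{\mathrm{MISE}(\hat h)}{\min_{\mathcal H}\mathrm{MISE}}\right]-1 .
$$

All three theorems assume (3.1)–(3.3) and the kernel of Section 2. The sign $\sim$ means that the ratio tends to one.

**Theorem 1.** *As $n\to\infty$,*

$$
\inf_{\hat h}\mathcal E(\hat h)\sim\tau+\sqrt{\tau+\tau^2}.
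$$

*In particular, selectors with $\mathcal E\to0$ exist if and only if $H\log n\to0$.*

**Theorem 2.** *Marron's selector satisfies*

$$
\mathcal E(\hat h_{cv})\le(1+o(1))\times
\begin{cases}\sqrt\tau/(1-\sqrt\tau),&\tau\le1/4,\\ 4\tau,&\tau\ge1/4.\end{cases}
$$

*If $H\log n\to0$, then $\mathcal E(\hat h_{cv})\sim\inf_{\hat h}\mathcal E(\hat h)\sim\sqrt\tau$, and (1.3) holds over $\mathcal H$, uniformly in $f\in\mathcal F$.*

The least favorable densities in Theorem 1 change with $n$. For cross-validation, the same threshold appears at a fixed density.

**Theorem 3.** *If $\limsup H\log n>0$, there are a density $f\in\mathcal F$, constant on $I$, and a subsequence along which $\tau$ is bounded away from zero and, for every $\varepsilon>0$,*

$$
P_f\left[\frac{\mathrm{MISE}(\hat h_{cv})}{\min_{\mathcal H}\mathrm{MISE}}\ge1+(1-\varepsilon)\frac{8s}{2s+1}\,\tau\right]\to1 .
$$

Since (1.3) implies efficiency in probability, Theorems 2 and 3 show that (1.3) holds over $\mathcal H$ for every $f\in\mathcal F$ exactly when $H\log n\to0$.

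## 4. Remarks

**Remark 4.1.** On the range $[n^{-1+\delta},n^{-\delta}]$ with $\delta\le\delta_0$, both the minimax excess and the excess of $\hat h_{cv}$ are asymptotic to

$$
\left\{\frac{1-(2\gamma+2)\delta}{(r+\gamma)(b-a)\int K^2}\cdot\frac{\log n}{n^{\delta}}\right\}^{1/2}.
$$

Thus Marron's selector cannot be improved there in the worst case, even in the constant of the second order term. It achieves this without using $\gamma$ or $M$.

**Remark 4.2.** Hall (1982) found an endpoint effect caused by probability mass moving across $a$ and $b$, and the exponential factor in (1.2) removes it. The effect in Section 2 is different. By Theorem 1, no change of selection criterion removes it.

**Remark 4.3.** Theorems 1 and 2 remain true if $\mathrm{MISE}(\hat h)$ is replaced in $\mathcal E$ by the actual loss $\|\hat f_{\hat h}-f\|^2$. Indeed, Lemma B(ii) below shows that an expected ratio $\varrho$ is changed by only $o(\sqrt{\tau\varrho}+\tau)$, uniformly over selectors and densities.

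**Remark 4.4.** Since $8s/(2s+1)>16/5$, Theorems 1 and 3 show that $\hat h_{cv}$ is not asymptotically minimax when $\tau\ge1/3$. Its exact worst case is not determined here unless $\tau\to0$. The selector of Section 2 is randomized and uses $\gamma$, and is offered only to show that the lower bound is attained. Other kernels, and the lower end of $\mathcal H$, are not studied.

## 5. Proofs of the theorems

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line, but do not depend on $n$, $h$ or $f\in\mathcal F$. Members of $\mathcal F$ are uniformly bounded, so $\|\cdot\|$ is uniformly equivalent to the $L^2(I)$ norm. Its inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ is the supremum over $I$. Put

$$
B_h=K_h*f-f,\qquad Z_h=\hat f_h-K_h*f,\qquad \beta(h)=\sqrt n\|B_h\|,
$$

$$
m(h)=n\,\mathrm{MISE}(h)=v(h)+\beta(h)^2 .
$$

Here

$$
v(h)=\int w\,[K_h^2*f-(K_h*f)^2]=\frac Ah\,(1+O(h^\gamma)). \tag{5.1}
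$$

Thus $A/(2h)\le m(h)=o(n)$ uniformly. Let $h^*$ minimize $m$, and put $m^*=m(h^*)\ge(1-o(1))D$. Finally, define

$$
\nu(g)=\sum_{i\le n}[g(X_i)-Eg(X_i)],\qquad S(h)=\nu(wB_h),\qquad z=\Big(\frac{\lambda}{nh}\Big)^{1/2},
$$

$$
\ell=\lceil\lambda^{2/3}\rceil,\qquad e_\xi(h)=\sqrt{\xi m(h)}+\xi+m(h)\,(m(h)/n)^{\gamma/4}.
$$

Note that $t^2\asymp\lambda$, and that $e_\ell(h)=o(m(h)+\lambda)$ uniformly.

In each block let $h_0$ minimize $\beta$. For $h$ in that block put $d_h=B_h-B_{h_0}$. The following two lemmas are proved in Section 6.

**Lemma A.** *Let $I_0$ consist of the points of $I$ within $C_1h_0\lambda$ of an endpoint, where $C_1$ is a large constant. Let $I_1$ consist of the points of $I$ at distance at least $2\ell h_0$ from both endpoints. Then:*

*(i) $\|d_h1_{I\setminus I_0}\|\le C\omega^{1/2}\|B_h\|+n^{-2}$.*

*(ii) $\|(d_h-K_{h_0}^{*\ell}*d_h)1_{I_1}\|\le C\ell\omega\|B_h\|$, where $*\ell$ denotes a convolution power.*

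*(iii) For $R\ge1$, the set $\{h\in\mathcal H:m(h)\le R\}$ contains a $\lambda^{-5}\sqrt R$-net of at most $N\lambda^C$ points for the distance $\sqrt n\|B_h-B_{h'}\|$.*

**Lemma B.** *Let $\ell\le\xi\le3\lambda$. Outside an event of probability $Ce^{-\xi}$, the following hold for all $h\in\mathcal H$:*

*(i) $|S(h)|\le t\beta(h)+C\sqrt{\xi m(h)}$. At any $\lambda^{O(1)}$ prescribed bandwidths, the term $t\beta(h)$ may be omitted.*

*(ii) $\big|n\|\hat f_h-f\|^2-m(h)\big|\le C(\sqrt{\xi m(h)}+\xi)$.*

*(iii) $|-2\log\hat L(h)-T-m(h)+2S(h)|\le Ce_\xi(h)$, where $T=2n\int_If-2\sum_{X_j\in I}\log f(X_j)$.*

*(iv) $\|Z_h\|_\infty\le Cz$ and $\|Z_h-Z_{h_0}\|_\infty\le C\omega z$.*

For Theorems 1 and 2 it is enough to treat subsequences along which $\tau$ has a limit in $[0,\infty]$.

### Proof of the lower bound in Theorem 1

Translate so that $b=0$. Write $O^*$ for a bound which holds up to a fixed power of $\lambda$. By (3.3), both $H^{-1}N^{-1/2}$ and $H^{-2}n^{-1/2}$ are $O(n^{-c})$.

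*The ripple.* Fix a smooth $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. Put

$$
N_1=\lfloor N/\lambda\rfloor,\qquad\Delta=H/N_1,\qquad\Gamma=D(2+\tau),\qquad
Q(h)=\frac{c_0h^{2r}(\Gamma-A/h)_+}{n\mu_0^2}.
$$

The function $Q$ is nondecreasing and vanishes near zero. Let $\alpha_i=[Q((i+1)\Delta)-Q(i\Delta)]^{1/2}$ for $0\le i<N_1$, and $\alpha_i=0$ otherwise. Since $\Gamma\le C\lambda/H$, one has $\alpha_i^2\le C\Delta H^{2r-2}\lambda/n$.

There are signs $\sigma_i$ for which

$$
\max_{i',\,p\ne0}\Big|\sum_{i<i'}\sigma_i\sigma_{i+p}\alpha_i\alpha_{i+p}\Big|\le C\sqrt{N\lambda}\,\max_i\alpha_i^2 . \tag{5.2}
$$

Indeed, for independent random signs and fixed $p\ne0$, the products $\sigma_i\sigma_{i+p}$ are independent signs. Hoeffding's inequality and a union bound give (5.2). Define

$$
U(y)=\sum_i\sigma_i\alpha_i\Delta^{-1/2}\psi(y/\Delta-i),\qquad f_*=f_0+U^{(r)},
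$$

$$
g_h(x)=\mu_0h^{-r}U(x+h)1\{x\le0\}.
$$

Then $\sup|U|\le CH^{r-1}\sqrt{\lambda/n}$. The Hölder constant of $U^{(r)}$ is at most

$$
C\Delta^{-s}\sup|U|\le C\sqrt\lambda\,(N_1/N)^s\to0 .
$$

Also $U^{(r)}$ has integral zero and tends uniformly to zero. Hence $f_*\in\mathcal F$. In this proof, norms and inner products use the weight $1_I/c_0$.

Let $h\ge H/\lambda^2$ and $G=1/(H\sqrt n)$, so that $\sup|g_h|=O^*(G)$. For $x\in I$, the atom at $-1$ in (2.1) gives $g_h(x)$, and the atom at $1$ gives zero. The primitive of $U$ is $O(\Delta\sup|U|)$, so one further integration by parts gives

$$
|K_h*U^{(r)}-g_h|\le Ch^{-r-1}\Delta\sup|U|=O^*(G/N)\quad\text{on }I. \tag{5.3}
$$

Both functions vanish to the left of $-H$. By the choice of the $\alpha_i$,

$$
n\|g_h\|^2=(\Gamma-A/h)_++O^*(1/(HN)), \tag{5.4}
$$

with no error when $h$ is a multiple of $\Delta$.

Let $J=\lfloor N_1/\lambda\rfloor$ and $h_j=H-2j\Delta$ for $1\le j\le J$. The function $g_{h_j}$ consists of whole bumps. Hence $\int U(x+h)U(x+h_j)1\{x\le0\}\,dx$ is a linear combination of the sums in (5.2), with coefficients

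$$
\int\psi(y)\,\psi\big(y+(h-h_j)/\Delta-p\big)\,dy .
$$

At most two coefficients are nonzero, and the one with $p=0$ vanishes if $|h-h_j|\ge\Delta$. Therefore

$$
n\langle g_h,g_{h_j}\rangle=O^*(H^{-1}N^{-1/2})=o(1)\qquad(|h-h_j|\ge\Delta). \tag{5.5}
$$

*The alternatives.* Put

$$
\zeta=\min(D,\lambda)^{1/4},\qquad t'=t-\zeta,\qquad\beta_j=\sqrt n\|g_{h_j}\|,\qquad f_j=f_*+(t'/\beta_j)g_{h_j}.
$$

Uniformly in $j$,

$$
\beta_j=\sqrt D\,(\sqrt{1+\tau}+o(1)),\qquad t'=\sqrt D\,(\sqrt\tau+o(1)),\qquad t'\sim t, \tag{5.6}
$$

and $t'\le\beta_j$. The added function has integral zero, supremum $O^*(G)$ and Hölder constant $O^*(G\Delta^{-\gamma})=O^*(N^{-r})$. So $f_j\in\mathcal F$.

Let $m_j$ be the function $m$ for $f_j$. Integration by parts gives $K_h*g_{h_j}=O^*(G/N)$. By (5.3), the bias under $f_j$ is thus $g_h-(t'/\beta_j)g_{h_j}$ on $I$, up to an error $O^*(G/N)$ supported in $[-2H,0]$.

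This error changes $m_j$ by $O^*(1/(HN))$. Replacing the weight $1/f_j$ by $1/c_0$ in the bias term changes it by $O^*(G/H)$. The variance term is $A/h+O(1)$, because its integrand in (5.1) is $h^{-1}\int K^2+O(1)$ on $[a,-h]$ and $O(1/h)$ on $[-h,0]$. Now (5.4) and (5.5) give

$$
\begin{aligned}
m_j(h)&\ge\Gamma+t'^2-O(1)\qquad(|h-h_j|\ge\Delta),\\
m_j(h_j)&=\Gamma+t'^2-2t'\beta_j+O(1)=A/h_j+(\beta_j-t')^2+O(1).
\end{aligned}
$$

The first line also holds for $h<H/\lambda^2$, since then $m_j(h)\ge D\lambda^2/2$. By (5.6), every $h$ with $|h-h_j|\ge\Delta$ has relative excess at least

$$
(1-o(1))\frac{2\sqrt{\tau(1+\tau)}}{1+(\sqrt{1+\tau}-\sqrt\tau)^2}=(1-o(1))\big(\tau+\sqrt{\tau+\tau^2}\big). \tag{5.7}
$$

*The index cannot be found.* Let $P_j,P_*$ be the laws of the sample under $f_j,f_*$, and let $L_j=dP_j/dP_*$. Expansion of the logarithm shows that, under $P_j$, $\log L_j$ has mean $t'^2/2+o(1)$ and variance $O(t^2)$. Moreover,

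$$
\log J-t'^2/2=t\zeta-\zeta^2/2-O(\log\lambda)\ge t\zeta/2 .
$$

Chebyshev's inequality gives $P_j[L_j>Je^{-t\zeta/4}]=O(\zeta^{-2})$. For any selector the events $\{|\hat h-h_j|<\Delta\}$ are disjoint, so

$$
\frac1J\sum_jP_j[|\hat h-h_j|<\Delta]\le O(\zeta^{-2})+e^{-t\zeta/4}\to0 .
$$

The relative excess is never negative. Hence (5.7) proves the lower bound. ∎

### Proof of Theorem 2

Write $\hat m=m(\hat h_{cv})$ and $\hat\beta=\beta(\hat h_{cv})$. Apply Lemma B with $h^*$ prescribed. On the event of that lemma,

$$
\hat m\le m^*+2t\hat\beta+Ce_\xi(\hat h_{cv}). \tag{5.8}
$$

Let $\hat\xi$ be the least integer in $[\ell,3\lambda]$ for which that event occurs. The probability that there is none is $O(n^{-3})$. This case is negligible, since $\hat m/m^*\le Cn$. On its complement, $\hat\xi$ has expectation $O(\ell)$.

Inequality (5.8) first gives $\hat m\le2m^*+C\lambda$. Since $m^*\le m(n^{-1/2})\le Cn^{1-\gamma/2}$, it follows that

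$$
(\hat m/n)^{\gamma/4}\le Cn^{-\gamma^2/8}=o(\vartheta),\qquad\vartheta=\min(\sqrt\tau,1).
$$

Consequently, for any fixed $\varepsilon>0$,

$$
(1-\varepsilon\vartheta)\hat m\le m^*+2t\hat\beta+C_\varepsilon\hat\xi/\vartheta . \tag{5.9}
$$

Since $\ell=o(t^2)$, the expectation of the last term is $o(m^*\max(\sqrt\tau,\tau))$.

If $\lim\tau<1/4$, insert in (5.9) the bound

$$
2t\hat\beta\le\sqrt\tau\,(D+\hat\beta^2)\le(1+o(1))\sqrt\tau\,\hat m .
$$

If $\lim\tau\ge1/4$, insert instead

$$
2t\hat\beta\le\hat\beta^2/2+2t^2\le\hat m/2+(2\tau-\tfrac12+o(1))D,
$$

and use $D\le(1+o(1))m^*$. Taking expectations and letting $\varepsilon\downarrow0$ gives the stated bounds.

When $\tau\to0$, the bound agrees with the lower bound already proved. In that case, parts (i) and (iii) of Lemma B with $\xi=\ell$ also give (1.3). ∎

### Proof of the upper bound in Theorem 1

Theorem 2 covers $\tau\to0$, so suppose that $\tau$ is bounded away from zero. Put $\Psi=1+\tau+\sqrt{\tau+\tau^2}$, and note that

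$$
\frac1{1-\eta}=\Psi,\qquad\frac{1+\eta}{\eta}\,\tau=\Psi-1,\qquad\lambda=O(\Psi m^*). \tag{5.10}
$$

It suffices to show, for each fixed $\varepsilon$ and uniformly in $f$, that

$$
Em(\hat h_\varepsilon)\le(1+o(1))\,\Psi m^*/(1-2\varepsilon). \tag{5.11}
$$

Constants may now depend on $\varepsilon$.

*Reduction to one block.* The proof of Lemma B applies to a subsample of size $n_1$, with $m(h)$ replaced by $v(h)+n_1\|B_h\|^2\asymp m(h)$. With $S$ computed from that subsample, (5.1) gives

$$
\Lambda(h)=\text{const}+(1+o(1))m(h)-2(n/n_1)S(h)+O(e_\xi(h)). \tag{5.12}
$$

Taking $\xi=3\lambda$ shows that, with probability $1-O(n^{-3})$, both $m(\tilde h)$ and $m(\hat h_\varepsilon)$ are at most

$$
(1+o(1))m^*+C\sqrt{\lambda m^*}+C\lambda .
$$

This proves (5.11) when $m^*>\lambda^2$. It also bounds $m(\hat h_\varepsilon)/m^*$ by $C\lambda$, so events of probability $O(e^{-\ell})$ may be ignored.

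Assume from now on that $m^*\le\lambda^2$. Step 3 compares only $\lambda^{O(1)}$ bandwidths, which are independent of the third part. By (5.12) and Lemma B(i) with $\xi=\ell$, it finds their smallest value of $m$ up to a factor $1+o(1)$ and an added $o(\lambda)$. So it is enough to prove (5.11) for the winner $h^\dagger$ of the block containing $h^*$.

*The candidates in that block.* Condition on a first part which satisfies Lemma B with $\xi=\ell$. By part (ii), both $n\|\phi_{h^*}-f\|^2$ and $n\|\phi_{\tilde h}-f\|^2$ are $O(\lambda^2)$. Hence $h^*\in\mathcal C$. The same part shows that $m(h)\le C\lambda^3$, and so $1/h\le C\lambda^3$, throughout $\mathcal C$.

Part (iv) and (6.1) below now give $\|\phi_h-f\|_\infty\le n^{-c}$ on $\mathcal C$, and $\|qf-1\|_\infty\le Cn^{-c}$. For $h,h'\in\mathcal C$ in the same block, part (iv) also gives

$$
\sqrt n\,\|(\phi_h-\phi_{h'})-(B_h-B_{h'})\|\le C\lambda^{-18}. \tag{5.13}
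$$

Also $|v(h)-v(h')|\le C\omega/h=o(1)$.

By (5.13), the biases of $h_1,\dots,h_J$ are $cn^{-1/2}$-separated. Lemma A(iii) therefore gives $2\log J\le t^2+o(\lambda)$. By maximality, some candidate, say $h_1$, has $\beta(h_1)\le\beta(h^*)+C$.

*The weights.* Let $E_i$ denote expectation given the data before $X_i'$, and put $V_i=\sum_j\pi_{ij}\|\chi_{ij}\|^2$. The preceding bounds give $|G_{ij}|\le Cn^{-c}$ and

$$
\begin{aligned}
E_iG_{ij}&=\tfrac\eta2\big(\|\bar\phi_i-f\|^2-\|\phi_j-f\|^2\big)-\kappa\|\chi_{ij}\|^2+O(n^{-1-c}),\\
E_iG_{ij}^2&\le\eta^2\|\chi_{ij}\|^2+O(n^{-1-c}).
\end{aligned}
$$

Since $\sum_j\pi_{ij}\|\phi_j-f\|^2=\|\bar\phi_i-f\|^2+V_i$, expansion of the exponential yields

$$
E_i\log\sum_j\pi_{ij}e^{G_{ij}}\le-\Big(\frac\eta2+\kappa-\frac{\eta^2}2\Big)V_i+O(n^{-1-c}).
$$

On the other hand, $\pi_{k+1,1}\le1$ implies

$$
\sum_{i\le k}\Big(G_{i1}-\log\sum_j\pi_{ij}e^{G_{ij}}\Big)\le\log J .
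$$

Take expectations and use $\eta^2/2-\kappa=\kappa/\eta$. The result is

$$
\sum_{i\le k}E\Big[\frac\eta2\Big(\sum_j\pi_{ij}\|\phi_j-f\|^2-\|\phi_1-f\|^2\Big)-\kappa\|\chi_{i1}\|^2-\frac\kappa\eta V_i\Big]\le\log J+o(1). \tag{5.14}
$$

Put $\beta_1=\beta(h_1)$, $W_i=\sum_j\pi_{ij}\beta(h_j)^2$ and $y_i=\sqrt n\|\sum_j\pi_{ij}B_{h_j}\|$. By Lemma B(ii) and (5.13),

$$
\begin{aligned}
n\|\phi_j-f\|^2&=\beta(h_j)^2+(n/n_1)v(h^*)+o(m(h_j)+\lambda),\\
nV_i&=W_i-y_i^2+o(1),\\
n\|\chi_{i1}\|^2&\le(\beta_1+y_i)^2+o(1)\le\frac{\beta_1^2}{1-\eta}+\frac{y_i^2}{\eta}+o(1).
\end{aligned}
$$

On substitution, the terms in $y_i^2$ cancel. Thus $n$ times the bracket in (5.14) is at least

$$
\frac{\eta}{2(1+\eta)}\Big(W_i-\frac{\beta_1^2}{1-\eta}\Big)-o(W_i+m^*+\lambda).
$$

Now $E\beta(h^\dagger)^2=k^{-1}\sum_iEW_i$, and $\eta$ is bounded away from zero. By (5.10),

$$
E\beta(h^\dagger)^2\le\Psi\beta(h^*)^2+\frac{(\Psi-1)D}{1-2\varepsilon}+o(\Psi m^*).
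$$

Add $v(h^\dagger)=v(h^*)+o(1)$, and use $D\le(1+o(1))v(h^*)$. This proves (5.11). ∎

### Proof of Theorem 3

Again take $b=0$. Work along a subsequence with $H\ge c/\lambda$, so that $D=O(\lambda)$. Fix $0<\varepsilon<1$ and put

$$
y_0=H(1-1/\lambda),\qquad\Delta=\lambda n^{-1/(2s+1)},\qquad t_1^2=\frac{2\lambda}{2s+1},\qquad\rho=2(1-\varepsilon)t_1 .
$$

This time use a single bump,

$$
U(y)=\mu_0^{-1}H^r\rho\,\Big(\frac{c_0}{n\Delta}\Big)^{1/2}\psi\Big(\frac{y-y_0}{\Delta}\Big),
$$

and define $f_*$ and $g_h$ as before. The Hölder constant of $U^{(r)}$ is $O(\lambda^{-s})$, so $f_*\in\mathcal F$.

*Small bandwidths.* For $h\le y_0$, the bias vanishes on $I$. For $y_0\le h\le y_0+\Delta$, its restriction to $I$ is supported in $[-\Delta,0]$, and by (2.1) has total variation $O(\sqrt{\lambda/(n\Delta)})$. The supremum of $|\nu(1_F)|$ over subintervals $F$ of $[-\Delta,0]$ is $O_p(\sqrt{n\Delta})$. Hence $S(h)=O_p(\sqrt\lambda)$ uniformly for $h\le y_0+\Delta$. By Lemma B(iii),

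$$
\min_{h\le y_0+\Delta}[-2\log\hat L(h)-T]\ge D-o_p(\lambda). \tag{5.15}
$$

*Large bandwidths.* For $h\ge y_0+\Delta$, the first inequality in (5.3) gives $\sqrt n\|B_h-g_h\|_\infty=O^*(\sqrt\Delta)$. Therefore $m(h)\sim D+\rho^2$.

Put $h_j=y_0+j\Delta$ for $1\le j\le J=\lfloor H/(\lambda\Delta)\rfloor$. Then $2\log J\sim t_1^2$, and the functions $g_{h_j}$ have disjoint supports and integral zero. Let $P_j$ be the law of the sample when the positive multiple of $g_{h_j}$ with norm $(1-\varepsilon/4)t_1/\sqrt n$ is added to $f_*$. Put $L_j=dP_j/dP_*$ and

$$
\Omega_j=\Big\{\sum_ig_{h_j}(X_i)/c_0\ge(1-\varepsilon/2)t_1\rho,\quad L_j\le J^{1-\varepsilon/4}\Big\}.
$$

Under $P_j$, the sum and $\log L_j$ have means asymptotic to $(1-\varepsilon/4)t_1\rho$ and $(1-\varepsilon/4)^2\log J$, and variances $O(\lambda)$. So $P_j(\Omega_j)\to1$ uniformly in $j$.

Disjointness of the supports gives $E_*L_iL_j=1$ for $i\ne j$. Thus $W=J^{-1}\sum_jL_j1_{\Omega_j}$ satisfies $E_*W\to1$ and $E_*W^2\le1+J^{-\varepsilon/4}$. By the Schwarz inequality, some $\Omega_j$ occurs with $P_*$-probability tending to one.

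By Bernstein's inequality, $S(h_j)$ differs from the sum in $\Omega_j$ by $o_p(1)$, uniformly in $j$. For an index at which $\Omega_j$ occurs, it follows that

$$
-2\log\hat L(h_j)-T\le D+\rho^2-(2-\varepsilon)t_1\rho+o_p(\lambda)=D-\varepsilon t_1\rho+o_p(\lambda).
$$

Comparison with (5.15) shows that $\hat h_{cv}>y_0+\Delta$ with probability tending to one. Since $m^*\le m(y_0)\sim D$, the relative excess is then at least

$$
(1-o(1))\frac{\rho^2}{D}\sim(1-\varepsilon)^2\frac{8s}{2s+1}\,\tau .
$$

*A single density.* Carry out this construction with $\varepsilon_p\downarrow0$, at sample sizes $n_p$ so large that the error terms and exceptional probabilities tend to zero. Call the perturbations $u_p$. Each is supported in $[H_{n_p}/2,H_{n_p}]$. Let $n_p$ grow so fast that

$$
f=f_0+\sum_pu_p\in\mathcal F,\qquad H_{n_{p+1}}<H_{n_p}/2,\qquad\sum_{p'>p}\sup|u_{p'}|\le n_p^{-3}.
$$

At sample size $n_p$, the earlier perturbations are farther than $H_{n_p}$ from $I$. They affect neither $m$ nor the law of $\hat L$. The later ones change $m$ by $o(1)$ uniformly, and change the law of the sample by $o(1)$ in total variation. So the conclusion holds for $f$. ∎

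## 6. Proofs of the lemmas

### Proof of Lemma A

(i) Let $\hat K(\zeta)=\int K(u)e^{i\zeta u}du$ and $\theta=h/h_0$. In the strip $|\mathrm{Im}\,\zeta|\le1$, both $\hat K$ and $\hat K'$ are $O((1+|\zeta|)^{-2})$. Hence

$$
|\hat K(\theta\zeta)-\hat K(\zeta)|\le C\min\{\omega|\zeta|^2,\ \omega^{1/2}(1+|\zeta|)^{-3/2}\}.
$$

Since $K$ is a symmetric density, the only zero of $\hat K-1$ in some narrower strip is a double zero at the origin. In that strip the function

$$
\frac{\hat K(\theta\zeta)-\hat K(\zeta)}{\hat K(\zeta)-1}
$$

is analytic and bounded by $C\omega^{1/2}(1+|\zeta|)^{-3/2}$. A shift of contour shows that its inverse Fourier transform $\Theta$ satisfies $|\Theta(u)|\le C\omega^{1/2}e^{-c|u|}$.

By construction, $d_h=\Theta_{h_0}*B_{h_0}$ on the line, where $\Theta_{h_0}=h_0^{-1}\Theta(\cdot/h_0)$. Apply Young's inequality to $B_{h_0}1_I$. For $C_1$ large, the rest of $B_{h_0}$ contributes at most $n^{-2}$ to the norm on $I\setminus I_0$. Finally, $\|B_{h_0}\|\le\|B_h\|$.

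(ii) Since convolutions commute,

$$
K_{h_0}^{*\ell}*d_h-d_h=\sum_{i=0}^{\ell-1}K_{h_0}^{*i}*(K_h-K_{h_0})*B_{h_0}.
$$

On $I_1$, the right side uses only values of $B_{h_0}$ in $I$. Since $\int|K_h-K_{h_0}|\le C\omega$, Young's inequality gives the claim.

(iii) Consider a block containing some $h$ with $m(h)\le R$. Then $1/H\le CR$. By (i), on $I\setminus I_0$ all such $\sqrt nB_h$ in the block are within $C\lambda^{-10}\sqrt R$ of each other. It remains to cover their restrictions to $I_0$.

For fixed $x$, put

$$
U_x(y)=\int_x^y\frac{(y-u)^{r-1}}{(r-1)!}\,[f(u)-f(x)]\,du .
$$

By (2.1), $B_h(x)=h^{-r}\int U_x(x-hu)\,\mu(du)$. For $i\le r$ one has $|U_x^{(i)}(y)|\le M|y-x|^{s-i}$, and $U_x^{(r)}$ is $\gamma$-Hölder. So the $r$-th derivative of $h\mapsto B_h(x)$ is $\gamma$-Hölder on the block, with constant $Ch_0^{-r}$, uniformly in $x$.

Divide the block into $\lceil N\rceil$ equal cells. On each cell, $B_h(x)$ is within $Ch_0^\gamma(\omega/N)^s$ of its Taylor polynomial of degree $r$ in $h$. As $|I_0|\le Ch_0\lambda$, the squared norm of the remainder on $I_0$, multiplied by $n$, is at most

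$$
Cn\lambda h_0^{2\gamma+1}(\omega/N)^{2s}\le C\lambda\omega^4/H\le C\lambda\omega^4R .
$$

Thus, within a cell, the relevant functions $\sqrt nB_h1_{I_0}$ lie within $C\lambda^{-10}\sqrt R$ of a ball of radius $C\sqrt R$ in a space of dimension at most $r+1$. That ball is covered by $\lambda^C$ sets of diameter $\lambda^{-6}\sqrt R$. There are at most $N\lambda^C$ cells in all. Choosing one bandwidth from each nonempty piece gives the net. ∎

### Proof of Lemma B

*Preliminaries.* The function $B_h$ is $\gamma$-Hölder with constant $2M$, and is uniformly small. It therefore has at least half its maximal size on a subinterval of $I$ of length $c\|B_h\|_\infty^{1/\gamma}$. Hence, whenever $R\ge\max(1,\beta(h)^2)$,

$$
\|B_h\|_\infty\le C(R/n)^{\gamma/(2\gamma+1)},\qquad\lambda\|B_h\|_\infty\le C\sqrt R . \tag{6.1}
$$

The second inequality follows from the first if $R\le\lambda^2$, and is immediate otherwise.

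Three standard inequalities will be used. Each holds outside an event of probability $Ce^{-y}$.

(a) *Bernstein's inequality.* $|\nu(g)|\le(2ynEg(X_1)^2)^{1/2}+y\sup|g|$.

(b) *Talagrand's inequality* (Bousquet, 2002). Let $W$ be $n^{-1/2}$ times the norm of a sum of $n$ i.i.d. centered vectors in a separable Hilbert space. Suppose that they have norm at most $\varrho$, and variance at most $\sigma^2$ in each unit direction. Then $W\le2EW+C\sigma\sqrt y+C\varrho y/\sqrt n$.

(c) *The inequality of Giné, Latała and Zinn (2000).* Let $g$ be a bounded, symmetric, completely degenerate kernel. With norms taken under the law of $X_1$,

$$
\Big|\sum_{i\ne j}g(X_i,X_j)\Big|\le C\Big(n\|g\|_{L^2}\sqrt y+n\|g\|_{\rm op}\,y+\sqrt n\sup_x\|g(x,\cdot)\|_{L^2}\,y^{3/2}+\sup|g|\,y^2\Big).
$$

Apply (a), with $y=C\lambda$, to intervals whose ends are $i/n$-quantiles of $f$, and to the counts between adjacent quantiles. For fixed bounded $g$ this gives, simultaneously for all intervals $F$,

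$$
|\nu(g1_F)|\le C\Big(n\lambda\int_Fg^2\Big)^{1/2}+C\lambda\sup|g| . \tag{6.2}
$$

The exceptional probability can be made smaller than any given power of $1/n$.

*Part (iv).* The functions $K_h$, $K_h'$ and $K_h-K_{h_0}$ have total variations $O(1/h)$, $O(1/h^2)$ and $O(\omega/h)$. Integration by parts and (6.2) with $g=1$ give (iv). They also give $|Z_h'|\le Cz/h$ almost everywhere.

On this event the leave-one-out estimates are bounded away from zero on $I$. All quantities in (i)–(iii) are then Lipschitz in $h$, with constants polynomial in $n$. So it suffices to prove these parts on a fine grid of $n^{O(1)}$ bandwidths. A union bound over this grid needs $y=C\lambda$. A union bound over $\lambda^{O(1)}$ points needs only $y=2\xi$.

*Part (i).* Take the nets of Lemma A(iii) for $R=1,2,4,\dots,O(n)$. Given $h$, choose $R$ with $R/2<m(h)\le R$, and let $h'$ be a nearest net point.

Apply (a) with $y=\log N+2\xi$ at the net points. By (6.1),

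$$
|S(h')|\le(t+2\sqrt\xi)\beta(h')+C\sqrt R .
$$

Apply (a) with $y=C\lambda$ to $w(B_h-B_{h'})$. This gives $|S(h)-S(h')|\le C\sqrt R$. Since $\beta(h')\le\beta(h)+\lambda^{-5}\sqrt R$, the first claim follows. For prescribed bandwidths, use (a) directly with $y=2\xi$.

*Degenerate terms.* Consider a kernel bounded by $Ch^{-1}1\{|x-x'|\le4h\}$. For its symmetrized degenerate projection $g$, the four norms in (c) are $O(h^{-1/2})$, $O(1)$, $O(h^{-1/2})$ and $O(h^{-1})$. Since $nh\ge n^\delta$, for $1\le y\le C\lambda$ this gives

$$
n^{-1}\Big|\sum_{i\ne j}g(X_i,X_j)\Big|\le C(\sqrt{y/h}+y).
$$

The two kernels needed are $w(x)K_h(x-x')$ and $\langle K_h(\cdot-x),K_h(\cdot-x')\rangle$. Call their degenerate sums, divided by $n-1$ and $n$ respectively, $T_1(h)$ and $T_2(h)$.

Use $y=2\xi$ at the points $h_0$. The difference between the kernels at $h$ and $h_0$ satisfies the same bound with an extra factor $\omega$, and for it use $y=C\lambda$. It follows that

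$$
|T_1(h)|+|T_2(h)|\le C(\sqrt{\xi/h}+\xi). \tag{6.3}
$$

*Part (ii).* The quantity $n\|Z_h\|^2-T_2(h)$ is an average of $n$ independent terms, each bounded by $C/h$, with mean $v(h)$. By (a), it differs from $v(h)$ by at most $Ch^{-1}\sqrt{\lambda/n}\le C\sqrt{m(h)}$. So it remains to show that

$$
n|\langle B_h,Z_h\rangle|\le C\sqrt{\xi m(h)} . \tag{6.4}
$$

By Lemma A(i) and (ii), on $I$ one may write

$$
d_h=d_h^\circ+d_h',\qquad d_h^\circ=1_{I_0\setminus I_1}d_h+1_{I_0\cap I_1}K_{h_0}^{*\ell}*(1_Id_h),
$$

where $\|d_h'\|\le C\lambda^{-10}\|B_h\|+n^{-2}$ and $\|d_h'\|_\infty\le2\|d_h\|_\infty$. Then

$$
\langle B_h,Z_h\rangle=\langle B_{h_0},Z_{h_0}\rangle+\langle B_h,Z_h-Z_{h_0}\rangle+\langle d_h',Z_{h_0}\rangle+\langle d_h^\circ,Z_{h_0}\rangle .
$$

Note that $n\langle g,Z_h\rangle=\nu(K_h*(wg))$. The first three terms therefore satisfy the bound in (6.4), by (a) and (6.1). For the first, take $y=2\xi$. For the next two, take $y=C\lambda$, which is absorbed by the factors $\omega$ and $\lambda^{-10}$.

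By the Schwarz inequality, $n$ times the last term is at most $C\beta(h)(W_1+W_2)$ in absolute value. Here, with $\|\cdot\|_2$ the Lebesgue $L^2$ norm,

$$
W_1=\sqrt n\,\|1_{I_0\setminus I_1}wZ_{h_0}\|_2,\qquad
W_2=\sqrt n\,\|K_{h_0}^{*\ell}*(1_{I_0\cap I_1}wZ_{h_0})\|_2 .
$$

These depend only on the block. Since $|I\setminus I_1|\le4\ell h_0$, one has $EW_1^2\le C\ell$.

Next, $EW_2^2$ is at most a constant times the squared Hilbert–Schmidt norm of the operator $g\mapsto K_{h_0}^{*\ell}*(1_{I_0\cap I_1}w\,(K_{h_0}*g))$. Convolution with $K_{h_0}$ is a contraction, and $\int|\hat K|^{2\ell}\le C\ell^{-1/2}$. Hence

$$
EW_2^2\le C|I_0|\,\|K_{h_0}^{*\ell}\|_2^2\le C\lambda\ell^{-1/2}\le C\ell .
$$

In both cases (b) applies with $\sigma\le C$, $\varrho\le Ch_0^{-1/2}$ and $y=2\xi$. So $W_1+W_2\le C\sqrt\xi$ in every block. This proves (6.4), and hence (ii).

*Part (iii).* As in Hall (1982) and Marron (1985), expand in the relative errors

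$$
Y_j=w(X_j)[\hat f_{h,j}(X_j)-f(X_j)]=[w(B_h+Z_h)](X_j)+O(1/(nh)). \tag{6.5}
$$

Direct calculation gives $\sum_jY_j-n\int_I(\hat f_h-f)=S(h)+T_1(h)$. Also $\max_j|Y_j|\le C(\|B_h\|_\infty+z)\to0$. Therefore

$$
-2\log\hat L(h)-T=-2S(h)-2T_1(h)+\big(1+O(\|B_h\|_\infty+z)\big)\sum_jY_j^2 . \tag{6.6}
$$

Write $m=m(h)$. By (6.1) and $nh\ge n^\delta$,

$$
\|B_h\|_\infty+\lambda z\le C(m/n)^{\gamma/4}. \tag{6.7}
$$

The sum of squares of the main terms in (6.5) equals

$$
n\|\hat f_h-f\|^2+\nu(w^2B_h^2)+2\nu(w^2B_hZ_h)+\nu(w^2Z_h^2),
$$

where $\nu$ acts as a signed measure, with $Z_h$ held fixed. By (a) and (6.1), $|\nu(w^2B_h^2)|\le C(m\|B_h\|_\infty+\sqrt m)$.

For the other two terms, cut $I$ into $O(1/h)$ intervals of length at most $h$. On each of them, the supremum and variation of $Z_h$ are $O(z)$. Integrate by parts, apply (6.2) to $g=w^2B_h$ and $g=w^2$, and sum using the Schwarz inequality. This gives

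$$
|\nu(w^2B_hZ_h)|+|\nu(w^2Z_h^2)|\le Cz\big(\beta(h)\sqrt{\lambda/h}+\lambda/h\big)\le C\lambda zm .
$$

The remainders in (6.5) have sum of squares $O(m/(nh))$. Together with (ii) and (6.7), these bounds give $\sum_jY_j^2=m+O(e_\xi(h))$. Now (6.3), (6.6) and (6.7) give (iii). ∎
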